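# A Critical Dimension for Cluster Consensus of Nonexpansive and Weakly Expanding Agents in Discrete-Time Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cluster consensus in discrete-time networks whose agents have states in $\mathbb R^d$ and nonlinear dynamics that may differ between clusters. The coupling matrices are stochastic and time-varying, with self-links, nonzero weights bounded below, and inter-cluster common influence. For pure averaging, cluster spanning trees in the union graphs guarantee intra-cluster synchronization. We show that this fails when the agents have their own dynamics, and we find the condition that replaces it. A family of graphs determines finite permutation groups, whose representations define a critical dimension $\kappa$. The network uniformly synchronizes its clusters for all agents that are nonexpansive in the Euclidean norm if and only if, for some $T$, the graphs in every interval of length $T$ have $\kappa>d$. Convergence is then exponential and persists for Lipschitz constants slightly above one. For bounded autonomous dynamics in this range, almost every periodic input signal of sufficiently long period, applied with distinct gains, also separates the clusters. For nonexpansive agents on bidirectional or uniformly recurrent graphs, the shape of each cluster in a source component converges to an orbit of a finite group. Under independent, identically distributed switching, cluster spanning trees of the mean graph suffice in every dimension.

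**Index Terms:** Cluster consensus, multi-agent system, nonlinear dynamics, switching topology, Hajnal inequality, permutation group.

## I. Introduction

A basic result on multi-agent systems is that averaging leads to consensus if the union of the communication graphs over each interval of a fixed length has a spanning tree [1]. In many applications, however, the agents form clusters $\mathcal C_1,\dots,\mathcal C_K$ that should agree internally and remain different from each other. Following Han, Lu and Chen [2], a solution $x(t)$ reaches *cluster consensus* if:

1. it is bounded;
2. it *intra-cluster synchronizes*: $|x_i(t)-x_j(t)|\to0$ for $i,j$ in the same cluster;
3. it *inter-cluster separates*: $\limsup_{t\to\infty}|x_i(t)-x_j(t)|>0$ for $i,j$ in different clusters.

Let $p(i)$ be the cluster index of agent $i$. We consider
$$
x_i(t+1)=\sum_{j=1}^nA_{ij}(t)\,f_{p(j)}(x_j(t),t)+I_{p(i)}(t),\qquad x_i\in\mathbb R^d, \tag{1}
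$$
where $A(t)$ is a stochastic matrix, $f_p$ is the dynamics of cluster $p$, and $I_p$ is its input. The agents are *$L$-Lipschitz* if every $f_p(\cdot,t)$ is $L$-Lipschitz in the Euclidean norm, and *nonexpansive* if $L=1$.

The system of [2] is the case $f_p(x,t)=x$. There, intra-cluster synchronization follows from inter-cluster common influence and cluster spanning trees in the union graphs. These trees may pass through other clusters, so a cluster needs no internal links. Remark 3 of [2] regards an extension of this theorem to general nonlinear systems as impossible, for lack of a Lyapunov function. Remark 2 there expresses similar doubts about proving nonlinear separation. We address both questions for the discrete-time system (1).

**Related Works.** For nonidentical nonlinear agents on a *fixed* bidirectional graph in continuous time, Lu, Liu and Chen [3] showed that strong coupling with common influence synchronizes the clusters when each lies in one connected component. Contraction theory gives further sufficient conditions [4], [5].

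For *switching* graphs, [6] extends [2] to continuous time, and Shang [7] gives a necessary and sufficient combinatorial condition. Both concern linear averaging. Agents with their own dynamics on jointly connected graphs are treated in [8]–[11], but those agents are identical and the goal is complete synchronization. The nonidentical nonlinear case is proposed as future work in [9]. We know of no earlier necessary and sufficient graph condition for nonlinear cluster synchronization under switching.

Several of our tools are borrowed. Applying averaging inequalities to distances from a reference solution follows [12], [13], and the framework of adapted switching comes from [14]. Holonomy is a familiar obstruction to agreement when links carry prescribed signs or group elements [15], [16]. Here the links carry no such data, and the group is extracted from the unweighted graphs by a procedure resembling Stallings folding [17].

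**Our Contributions.** We assume self-links, nonzero weights bounded below, and common influence.

1. We define the critical dimension $\kappa$ of a family of graphs. The condition $\kappa>d$ on all intervals of some fixed length is necessary and sufficient for uniform intra-cluster synchronization of all nonexpansive agents in $\mathbb R^d$. It is also equivalent to uniform exponential synchronization of all $L$-Lipschitz agents for some $L>1$ (Theorem 2). The graphs may be directed, and every positive integer occurs as $\kappa$.
2. Sufficiency follows from a nonlinear cluster Hajnal inequality that also covers random switching (Theorem 1).
3. For bounded autonomous Lipschitz dynamics, we prove separation of all synchronizing solutions for almost every periodic input signal of period at least $K$, applied with distinct gains (Theorem 3).
4. For nonexpansive agents on bidirectional or uniformly recurrent graphs, we classify the limit shapes of clusters in source components (Theorem 4). For symmetric weights, we give a polynomial bound on the convergence rate (Theorem 5).

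Section II defines $\kappa$. Section III treats synchronization and separation, and Section IV treats limit shapes and rates. Section V gives examples, and Section VI concludes.

## II. Preliminaries

A *pair* always means an ordered pair $(i,j)$ of agents in the same cluster, with $i=j$ allowed. The cluster diameter of a state is
$$\Delta(x)=\max_{\text{pairs }(i,j)}|x_i-x_j|.$$
Throughout, $n\ge2$ and the stochastic matrices $A(t)$ satisfy the following assumptions of [2], for a fixed $\gamma\in(0,1]$.

- $\mathcal B_1$: every nonzero entry is at least $\gamma$.
- $\mathcal B_2$: every diagonal entry is nonzero.
- $\mathcal B_3$ (common influence): $b_{pq}(t)=\sum_{k\in\mathcal C_q}A_{ik}(t)$ is the same for all $i\in\mathcal C_p$.

Both the matrix $B(t)=[b_{pq}(t)]$ and its zero pattern may vary with time.

The graph $G(A)$ has a link $k\to i$ when $A_{ik}>0$, and then $k$ is a *neighbor* of $i$. All communication graphs below come from matrices satisfying $\mathcal B_2$ and $\mathcal B_3$. Thus, if one agent of $\mathcal C_p$ has a neighbor in $\mathcal C_q$, then all do. A graph is *bidirectional* if the reverse of each link is a link. A *parallel step* in $G$ leads from a pair $(i,j)$ to a pair $(k,l)$, where $k$ and $l$ are neighbors in $G$ of $i$ and $j$, respectively.

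Let $\mathcal G$ be a family of graphs. A set of agents is *closed* if it contains the neighbors of its members in every $G\in\mathcal G$. A *source component* is a minimal nonempty closed set. Source components are disjoint and are strongly connected in the union graph.

**Definition 1** ([2]). A graph has *cluster spanning trees* if each cluster has a root, that is, an agent anywhere in the network with paths to all members of that cluster.

**Lemma 1.** (a) From any pair, parallel steps in graphs of $\mathcal G$ lead to a pair whose two agents both lie in source components.

(b) The union of $\mathcal G$ has cluster spanning trees if and only if no cluster meets two source components.

Lemmas 1–3 are proved in the Appendix.

Fix a source component $W$. Let $\approx$ be an equivalence relation on $W$ that relates only agents of the same cluster. For $G\in\mathcal G$, let $\approx_G$ be the equivalence relation generated by $\approx$ and the links of $G$ in $W$.

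Start with $\approx$ equal to the identity relation. Whenever a pair satisfies $i\approx_Gj$ for a single graph $G$, merge the classes of $i$ and $j$. After fewer than $n$ merges, this gives the smallest relation such that, for every $G\in\mathcal G$,
$$
i\approx_Gj\ \text{ and }\ p(i)=p(j)\quad\Longrightarrow\quad i\approx j. \tag{2}
$$
From now on $\approx$ denotes this relation, and $\Omega_p$ is the set of its classes in $W\cap\mathcal C_p$.

Suppose that $\Omega_p\neq\emptyset$ and that $G$ has links from $\mathcal C_q$ to $\mathcal C_p$. By (2), each $a\in\Omega_p$ is $\approx_G$-equivalent to exactly one class $h_{G,p,q}(a)\in\Omega_q$, and the map $h_{G,p,q}$ is injective. Since $W$ is strongly connected, all nonempty $\Omega_p$ have the same size, so these maps are bijections. We call any composition of these bijections and their inverses a *transport*.

**Definition 2.** Fix a nonempty $\Omega=\Omega_p$. The *holonomy group* $\Gamma_W$ consists of the transports from $\Omega$ to itself. Let $\kappa(W)$ be the least dimension of a nonzero $\Gamma_W$-invariant subspace of
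$$\Big\{v\in\mathbb R^\Omega:\ \sum_av_a=0\Big\},$$
with $\kappa(W)=\infty$ if $|\Omega|=1$. The *critical dimension* $\kappa(\mathcal G)$ is $\min_W\kappa(W)$ if the union of $\mathcal G$ has cluster spanning trees, and is $0$ otherwise.

The group $\Gamma_W$ is transitive because $W$ is connected, and different choices of $p$ give isomorphic actions. The number $\kappa(\mathcal G)$ depends neither on the weights nor on the order of the graphs. Its geometric meaning is as follows.

**Definition 3.** A *frozen configuration* in $\mathbb R^d$ on a closed set $W$ is a collection of maps $c_G:W\to\mathbb R^d$, $G\in\mathcal G$, such that:

- (F1) $c_G(k)=c_G(i)$ for every link $k\to i$ of $G$ in $W$;
- (F2) for every pair in $W$, the distance $\delta_{ij}=|c_G(i)-c_G(j)|$ does not depend on $G$.

It is *nontrivial* if some $\delta_{ij}$ is positive.

**Lemma 2.** (a) On a source component, the distances of a frozen configuration depend only on the $\approx$-classes and are invariant under transports. Conversely, if $\varphi:\Omega\to\mathbb R^d$ has $\Gamma_W$-invariant distances, then some frozen configuration has these distances on $\Omega$.

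(b) A nontrivial frozen configuration in $\mathbb R^d$ exists if and only if $\kappa(\mathcal G)\le d$.

The next lemma is a special case of known results on averaging inequalities [12].

**Lemma 3.** Let $Q(t)$ be stochastic matrices with positive diagonals and nonzero entries bounded below. Suppose that each graph $G(Q(t))$ occurs infinitely often and that their union is strongly connected. Suppose also that either all are bidirectional or each recurs with bounded gaps. If $w(t)\ge0$ and $w(t+1)\le Q(t)w(t)$, then all components of $w(t)$ converge to one limit.

We also use Kirszbraun's theorem [18]: an $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to an $L$-Lipschitz map on $\mathbb R^d$.

## III. Cluster Consensus Analysis of Nonlinear Networks with Switching Topologies

### A. Invariance of the cluster consensus subspace

By $\mathcal B_3$, the subspace $\mathcal S=\{x:\Delta(x)=0\}$ is invariant under (1). Let $x$ be a solution starting at time $s$, with $L$-Lipschitz agents and $L>0$. Let $y$ be the solution in $\mathcal S$ in which each cluster starts at the state $x_i(s)$ of its first member. For $t\ge s$, put
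$$
z_i(t)=\frac{x_i(t)-y_i(t)}{L^{t-s}},\qquad
\zeta_i(t)=\frac{f_{p(i)}(x_i(t),t)-f_{p(i)}(y_i(t),t)}{L^{t-s+1}}.
$$
For all agents $i$ and pairs $(i,j)$,
$$
z(t+1)=A(t)\zeta(t),\qquad |\zeta_i(t)|\le|z_i(t)|,\qquad |\zeta_i(t)-\zeta_j(t)|\le|z_i(t)-z_j(t)|. \tag{3}
$$
Moreover, $|z_i(t)|\le\Delta(x(s))$ and $\Delta(z(t))=L^{s-t}\Delta(x(t))$.

**Lemma 4.** There is a stochastic matrix $P(t)$, indexed by pairs, such that (3) implies
$$
|z_i(t+1)-z_j(t+1)|\le\sum_{(k,l)}P_{ij,kl}(t)\,|z_k(t)-z_l(t)|. \tag{4}
$$
Its nonzero entries are at least $\gamma^2$ and correspond exactly to the parallel steps in $G(A(t))$. In particular, $\Delta(z(t))$ is nonincreasing.

*Proof.* For $i,j\in\mathcal C_p$ and $k,l\in\mathcal C_q$, set $P_{ij,kl}=A_{ik}A_{jl}/b_{pq}$, or $0$ if $b_{pq}=0$. By $\mathcal B_3$, summing over $l$ gives $A_{ik}$ and summing over $k$ gives $A_{jl}$. Hence $P$ is stochastic and
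$$(A\zeta)_i-(A\zeta)_j=\sum_{(k,l)}P_{ij,kl}(\zeta_k-\zeta_l).$$
Now apply (3). ∎

### B. Intra-cluster synchronization

We first prove a nonlinear counterpart of the cluster Hajnal inequality of [2], allowing random switching. Let $(\mathcal F_t)$ be a filtration such that $x(0)$ is $\mathcal F_0$-measurable, $f_p(\cdot,t)$ and $I_p(t)$ are $\mathcal F_t$-measurable, and $A(t)$ is $\mathcal F_{t+1}$-measurable. Put
$$
\bar A(t)=\mathbb E[A(t)\mid\mathcal F_t],\qquad
\mathcal G_{t,T}=\{G(\bar A(r)):t\le r<t+T\}.
$$
The matrices $\bar A(t)$ inherit $\mathcal B_2$ and $\mathcal B_3$. For deterministic switching, $\bar A(t)=A(t)$.

**Theorem 1.** Suppose that, almost surely, every $\bar A(t)$ satisfies $\mathcal B_1$ and $\kappa(\mathcal G_{t,T})>d$ for all $t$. There are $N\ge1$ and $\theta\in(0,1)$, depending only on the clustering, $d$, $\gamma$ and $T$, such that for all $L$-Lipschitz agents and all $s$,
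$$
\mathbb E[\Delta(x(s+N))\mid\mathcal F_s]\le\theta L^N\Delta(x(s)). \tag{5}
$$
Consequently, if $L<L_*:=\theta^{-1/N}$, then $\Delta(x(t))\to0$ exponentially, almost surely.

*Proof.* Suppose that no such $N$ and $\theta$ exist. We construct a nontrivial frozen configuration.

*Step 1: a stationary limit.* For each $N\ge2$, there are a system, a time $s$ and an event in $\mathcal F_s$ of positive probability on which (5) fails with $\theta=1-1/N$. On this event $\Delta(x(s))>0$. Condition on the event, divide $z$ and $\zeta$ by $\Delta(x(s))$, and shift $s$ to $0$. The process
$$\xi(t)=(z(t),\zeta(t),\bar A(t),A(t))$$
takes values in a compact set independent of $N$. It satisfies (3) and $\Delta(z(t))\le1$. By Lemma 4, $\mathbb E\Delta(z(t))\ge1-1/N$ for $0\le t\le N$.

Set $\xi(t)=\xi(0)$ for $t<0$, and move the time origin to an independent uniform point of $\{0,\dots,N-1\}$. As $N\to\infty$, a subsequence of the resulting laws converges weakly. A time shift changes these laws by at most $2/N$ in total variation. The limit is therefore a stationary process, again denoted by $\xi(t)$, $t\in\mathbb Z$.

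By $\mathcal B_1$, the graph is a locally constant function of the matrix. Thus (3) and $\kappa(\mathcal G_{t,T})>d$ are closed conditions on finitely many coordinates, and they hold almost surely in the limit. So does $\Delta(z(t))=1$.

Let $\mathcal P_t$ be the $\sigma$-field generated by $z(t)$, $\zeta(t)$, $\bar A(t)$ and all $\xi(r)$ with $r<t$. For a continuous function $\psi$ of finitely many of these variables, the identity $\mathbb E[(A(t)-\bar A(t))\psi]=0$ also passes to the limit. Hence
$$
\mathbb E[A(t)\mid\mathcal P_t]=\bar A(t). \tag{6}
$$

The remaining statements hold almost surely. We use repeatedly that a bounded stationary sequence which is monotone on a shift-invariant event is constant on that event.

*Step 2: the source components.* Consider the family $\{G(A(t)):t\in\mathbb Z\}$, which is shift-invariant, and let $W'$ be one of its source components. By (3), $\max_{i\in W'}|z_i(t)|$ is nonincreasing, so it is a constant $R$. Let
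$$M(t)=\{i\in W':|z_i(t)|=R\}.$$

Take $i\in M(t+1)$. The vector $z_i(t+1)$ has norm $R$. It is a convex combination, with positive weights, of the vectors $\zeta_k(t)$ of the neighbors of $i$, which have norm at most $R$. Strict convexity of the Euclidean ball gives $\zeta_k(t)=z_i(t+1)$, and hence $k\in M(t)$, for every such neighbor.

Taking $k=i$ shows that $M(t+1)\subseteq M(t)$. Thus $M(t)$ is constant. It is then a nonempty closed set, so it equals $W'$.

Let $W$ be the union of the source components. We have proved that
$$
\zeta_k(t)=z_i(t+1)=\zeta_i(t)\qquad\text{if } i\in W\text{ and }A_{ik}(t)>0. \tag{7}
$$
For a pair in $W$, it follows that
$$|z_i(t+1)-z_j(t+1)|=|\zeta_i(t)-\zeta_j(t)|\le|z_i(t)-z_j(t)|.$$
All these distances therefore equal a number $\delta_{ij}$ independent of $t$.

*Step 3: nontriviality.* Let $H(t)$ be the nonempty set of pairs with $|z_i(t)-z_j(t)|=1$. By (4), every parallel step in $G(A(t))$ from a pair in $H(t+1)$ ends in $H(t)$. The self-links give $H(t+1)\subseteq H(t)$. So $H(t)$ is constant and is preserved by all parallel steps. By Lemma 1(a), it contains a pair in $W$, and that pair has $\delta_{ij}=1$.

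*Step 4: passage to $\bar A$.* By Poincaré recurrence, every graph that occurs also occurs before time $t$. Hence $W$ is $\mathcal P_t$-measurable, up to null sets, and so is the event
$$\{i\in W\}\cap\{k\notin W\ \text{ or }\ \zeta_k(t)\ne\zeta_i(t)\}.$$
On this event $A_{ik}(t)=0$, by (7) and the closedness of $W$. By (6), $\bar A_{ik}(t)=0$ there too.

Thus $W$ is closed for $\mathcal G_{0,T}$, and the maps $\zeta(t)|_W$, $0\le t<T$, give a nontrivial frozen configuration for this family. This contradicts Lemma 2(b) and proves (5).

If $L<L_*$, iterating (5) and using Lemma 4 shows that $\mathbb E[\Delta(x(t))\mid\mathcal F_0]$ decays exponentially. Markov's inequality and the Borel–Cantelli lemma give the last assertion. ∎

For the converse, identical autonomous agents suffice, with inputs of the form used in [2].

**Lemma 5.** Let $\kappa(\mathcal G)\le d$, and let $\alpha_1,\dots,\alpha_K$ be distinct nonzero numbers. There is a bounded nonexpansive map $f$ with the following property. For every sequence $A(t)$, $t\ge s$, with graphs in $\mathcal G$, there is a finitely valued signal $u(t)\in\mathbb R^d$ such that (1), with $f_p=f$ and $I_p=\alpha_pu$, has a solution along which $\Delta(x(t))$ is a positive constant.

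*Proof.* Take a nontrivial frozen configuration on a closed set $W$, scaled so that all $|c_G(i)|\le1$. For $G',G\in\mathcal G$, choose vectors $u_{G',G}$ such that the points $\alpha_pu_{G',G}$ are at mutual distance at least $4$. Vectors with rapidly increasing norms will do. Define
$$
f\big(\alpha_{p(i)}u_{G',G}+c_{G'}(i)\big)=c_G(i),\qquad i\in W. \tag{8}
$$
For a fixed triple $(G',G,p)$, this map is well defined and preserves distances, by (F2). Arguments belonging to different triples are at least $2$ apart, while all values lie in the unit ball. So $f$ is nonexpansive. Extend it by Kirszbraun's theorem and compose with the projection onto the unit ball.

Write $G_t=G(A(t))$, put $G_{s-1}=G_s$, and let $u(t)=u_{G_t,G_{t+1}}$. By (8) and (F1),
$$
x_i(t)=\alpha_{p(i)}u_{G_{t-1},G_t}+c_{G_{t-1}}(i),\qquad i\in W, \tag{9}
$$
solves (1) on $W$. Start each remaining agent at the state of a member of $W$ in its cluster, or at $0$ if there is none. Then $\Delta(x(s))=\max\delta_{ij}$. The diameter cannot increase, by Lemma 4, and cannot fall below this value, by (9). ∎

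We can now state the main result.

**Theorem 2.** For a deterministic sequence $A(t)$ satisfying $\mathcal B_1$–$\mathcal B_3$ and a dimension $d\ge1$, the following are equivalent.

1. There is $T$ such that $\kappa(\mathcal G_{t,T})>d$ for all $t$.
2. There are $L>1$, $C>0$ and $\lambda\in(0,1)$ such that
$$\Delta(x(t))\le C\lambda^{t-s}\Delta(x(s)),\qquad t\ge s,$$
for all $L$-Lipschitz agents in $\mathbb R^d$, all inputs, and all initial times $s$ and states $x(s)$.
3. There is $N$ such that $\Delta(x(s+N))\le\frac12\Delta(x(s))$ for all inputs, initial times and initial states, whenever all agents use one time-independent nonexpansive map of $\mathbb R^d$.

*Proof.* Theorem 1 and Lemma 4 show that 1 implies 2, for any $L\in(1,L_*)$. Clearly 2 implies 3. Finally, suppose that $\kappa(\mathcal G_{s,N})\le d$ for some $s$. Apply Lemma 5 to the matrices on $[s,s+N)$, repeated periodically. It gives a solution with $\Delta(x(s+N))=\Delta(x(s))>0$. So 3 implies 1 with $T=N$. ∎

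**Remark 1.** For every $L>1$, the failure in Lemma 5 can be made robust. Define $f$ to be constant on closed balls of radius $r$ around the arguments in (8). For small $r$ this map is $L$-Lipschitz, and we extend it as before. If the agents of $W$ start within $r$ of (9), they stay within $r$ of it, even when $f$ is perturbed uniformly by at most $r$. Synchronization then fails on an open set of initial states.

**Corollary 1.** Let the matrices $A(t)$ be constant, or independent and identically distributed, and let the dynamics and inputs be deterministic. If $G(\mathbb EA(0))$ has cluster spanning trees, then for each $d$ there is $L_*>1$ such that all $L$-Lipschitz agents with $L<L_*$ intra-cluster synchronize exponentially, almost surely.

*Proof.* For the natural filtration, $\bar A(t)$ is constant. It satisfies $\mathcal B_1$ after $\gamma$ is decreased. For a family consisting of one graph, each source component is connected in that graph, so $|\Omega|=1$. Hence $\kappa=\infty$, and Theorem 1 applies. ∎

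### C. Inter-cluster separation

Switching is deterministic from now on. The next result uses a dimension count of the kind familiar from generic observability [19]. Unlike Theorem 4 of [2], it allows $B(t)$ to vary.

**Theorem 3.** Let $K\ge2$, and let the maps $f_p$ be bounded, Lipschitz and independent of time. Let $I_p(t)=\alpha_pu(t)$ with distinct numbers $\alpha_p$, and fix an integer $\tau\ge K$. For almost every $\tau$-periodic signal $u$, every solution that intra-cluster synchronizes satisfies
$$
\limsup_{t\to\infty}\ \min_{p(i)\ne p(j)}|x_i(t)-x_j(t)|>0. \tag{10}
$$
If also condition 1 of Theorem 2 holds and $L<L_*$, then for these signals (1) reaches cluster consensus from every initial state.

*Proof.* All solutions are bounded, since $f_p$ and $u$ are. Choose integers $k_m\to\infty$ such that $B(k_m\tau+t)\to B^*(t)$ for $0\le t<\tau$. This choice depends only on the coupling matrices.

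Suppose that a synchronizing solution violates (10). Along a further subsequence, its cluster states at times $k_m\tau+t$ converge to $y(t)\in(\mathbb R^d)^K$ for $0\le t\le\tau$. These limits satisfy
$$
y_p(t+1)=g_p(y(t),t)+\alpha_pu(t),\qquad g_p(y,t)=\sum_qb^*_{pq}(t)f_q(y_q).
$$
For each $t$ there are $p_t\ne q_t$ with $y_{p_t}(t)=y_{q_t}(t)$. Writing $(p,q)=(p_{t+1},q_{t+1})$, we obtain
$$
u(t)=\frac{g_q(y(t),t)-g_p(y(t),t)}{\alpha_p-\alpha_q}.
$$
For a fixed sequence $(p_t,q_t)$, these equations express $(u(0),\dots,u(\tau-1))\in\mathbb R^{\tau d}$ as a Lipschitz function of $y(0)$. But $y(0)$ lies in a subspace of dimension $(K-1)d<\tau d$, so the image has measure zero. There are only finitely many sequences $(p_t,q_t)$, which proves the first assertion. The second follows from Theorem 1. ∎

## IV. Limit Shapes and Convergence Rate

The holonomy group also describes what happens when synchronization fails.

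**Theorem 4.** Let $\mathcal G$ be the family of graphs $G(A(t))$, and suppose that each occurs infinitely often. Assume that either

- (a) every graph is bidirectional, or
- (b) every graph recurs with bounded gaps.

Consider any solution with nonexpansive agents and any source component $W$. There are an orthogonal representation $\rho$ of $\Gamma_W$ on $\mathbb R^d$ and a map $\varphi:\Omega\to\mathbb R^d$ with $\varphi(ga)=\rho(g)\varphi(a)$ such that
$$
\lim_{t\to\infty}|x_i(t)-x_j(t)|=|\varphi(\sigma[i])-\varphi(\sigma[j])|,\qquad i,j\in W\cap\mathcal C_p.
$$
Here $[i]$ is the class of $i$, and $\sigma:\Omega_p\to\Omega$ is any transport. Every such $\varphi$ arises for some nonexpansive agents and inputs.

Moreover, all solutions intra-cluster synchronize, for all nonexpansive agents in $\mathbb R^d$ and all inputs, if and only if $d<\kappa(\mathcal G)$.

Thus, up to rigid motions, all the sets $\{x_i(t):i\in W\cap\mathcal C_p\}$ approach the same finite group orbit. Case (a) places no restriction on the time between occurrences of a graph.

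*Proof.* Use $z$ and $\zeta$ from Section III-A with $L=1$. We have
$$
|z_i(t+1)|^2=\sum_kA_{ik}(t)|\zeta_k(t)|^2-\sum_kA_{ik}(t)|\zeta_k(t)-z_i(t+1)|^2. \tag{11}
$$
By (3) and Lemma 3, the numbers $|z_i(t)|^2$, $i\in W$, have a common limit. Hence the last sum in (11) tends to zero for $i\in W$.

We next show that the distances of pairs in $W$ converge. In case (a), the graphs of the matrices $P(t)$ are bidirectional. Lemma 3 then applies to (4) on each connected component of their union.

In case (b), regard the $\approx$-classes as a new clustering of $W$. It satisfies $\mathcal B_3$, because all neighbors in $\mathcal C_q$ of a class $a\in\Omega_p$ lie in $h_{G,p,q}(a)$. Every merge used to construct $\approx$ is also allowed for the new clustering, so its critical dimension is $\infty$. By Theorem 2, distances within classes tend to zero.

For $a,b\in\Omega_p$, let $w_{ab}(t)=\max_{i\in a,j\in b}|z_i(t)-z_j(t)|$. By (4),
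$$
w_{ab}(t+1)\le\sum_{q:\,b_{pq}(t)>0}b_{pq}(t)\,w_{h_q(a)h_q(b)}(t),\qquad h_q=h_{G(A(t)),p,q}.
$$
Every step $(a,b)\mapsto(h_q(a),h_q(b))$ can be undone by further steps. Indeed, it extends to a closed walk of clusters, and the resulting permutation of $\Omega_p$ has finite order. The union graph of this inequality is therefore a disjoint union of strongly connected graphs. Lemma 3 shows that each $w_{ab}$ converges, and hence so do the distances.

In both cases, choose for each $G\in\mathcal G$ a sequence of its occurrence times along which the bounded sequence $\zeta(t)|_W$ converges to some $c_G$. Since the last sum in (11) tends to zero, these maps satisfy (F1), and their pair distances are the limits just obtained. They form a frozen configuration.

By Lemma 2(a), the limits are the distances of a map $\varphi:\Omega\to\mathbb R^d$ and are invariant under transports. Translate $\varphi$ to have mean zero. Each $g\in\Gamma_W$ then preserves its Gram matrix and induces a unique orthogonal map of the span of $\varphi(\Omega)$. Extending by the identity on the orthogonal complement defines $\rho$. Conversely, every equivariant $\varphi$ is realized by Lemma 2(a) and the construction (8)–(9), after scaling.

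If $d\ge\kappa(\mathcal G)$, Lemma 5 gives a solution that does not synchronize. Suppose that $d<\kappa(\mathcal G)$. In case (b), Theorem 2 applies. In case (a), each cluster lies in one source component by Lemma 1(b), and all limit distances vanish by Lemma 2(b). ∎

For symmetric weights, the constants can be made explicit. Let $\Pi$ subtract from each agent the mean of its cluster, and put $V(x)=\sum_i|(\Pi x)_i|^2$.

**Theorem 5.** Suppose that every $A(t)$ is symmetric and that $\kappa(\mathcal G_{s,T})>d$. Then, for $L$-Lipschitz agents,
$$
V(x(s+T))\le L^{2T}\Big(1-\frac{\gamma}{150\,n^{10}T}\Big)V(x(s)).
$$
If the hypothesis holds for all $s$, synchronization is exponential whenever $L\le1+\gamma/(300\,n^{10}T^2)$.

*Proof.* *Step 1: an almost frozen configuration.* By rescaling, assume $L=1$. In this proof, let $z(t)=\Pi x(t)$, and let $\zeta(t)$ be $\Pi$ applied to the vector $(f_{p(i)}(x_i(t),t))_i$. Symmetry and $\mathcal B_3$ imply that $A(t)$ commutes with $\Pi$, so $z(t+1)=A(t)\zeta(t)$. Define
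$$a_t=V(z(t))-V(\zeta(t)),\qquad a_t'=V(\zeta(t))-V(z(t+1)).$$
We have
$$V(z)=\sum_p\frac1{|\mathcal C_p|}\sum_{i<j\text{ in }\mathcal C_p}|z_i-z_j|^2.$$
Hence $a_t\ge0$, and passing from $z(t)$ to $\zeta(t)$ changes each pair distance by at most $\sqrt{na_t}$. Summing (11) over $i$ gives $a_t'\ge0$ and $|\zeta_k(t)-z_i(t+1)|\le\sqrt{a'_t/\gamma}$ on every link.

Put $\eta=V(x(s))-V(x(s+T))$ and $\varepsilon=\sqrt{3nT\eta/\gamma}$. The Cauchy–Schwarz inequality gives
$$\sum_{t=s}^{s+T-1}\Big(\sqrt{na_t}+2\sqrt{a_t'/\gamma}\Big)\le\varepsilon.$$
Let $\delta_{ij}=|z_i(s)-z_j(s)|$. Throughout the interval, the pair distances of $\zeta(t)$ are within $\varepsilon$ of $\delta_{ij}$, and $|\zeta_k(t)-\zeta_i(t)|\le\varepsilon$ on every link of $G(A(t))$.

*Step 2: invariant approximate distances.* Let $D=\max\delta_{ij}$ be attained in $\mathcal C_p$, and let $W$ be the source component containing this cluster. Call two pairs in $W$ *adjacent* if, for some $G\in\mathcal G_{s,T}$, either

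- they differ by a parallel step in $G$, or
- they differ by replacing one entry by an agent of the same cluster joined to it by a path in $G$.

These moves change $\delta$ by at most $4\varepsilon$ and $n\varepsilon$, respectively. Let $\bar\delta_{ij}$ be the maximum of $\delta$ on the adjacency component of $(i,j)$. There are at most $n^2$ pairs, so $0\le\bar\delta-\delta\le2n^3\varepsilon$. Also, $\bar\delta$ is symmetric and has maximum $D$.

For agents of one cluster, write $i\sim i'$ if $(i,j)$ and $(i',j)$ lie in the same component for every $j$ in that cluster. Suppose that $i\sim i'$ and that $(k,k')$ follows $(i,i')$ by a parallel step in $G$. Then $k\sim k'$. Indeed, any $l$ in the cluster of $k$ has a $G$-neighbor $j$ in the cluster of $i$, and $(k,l)$, $(i,j)$, $(i',j)$, $(k',l)$ lie in one component.

By induction, a chain of $G$-links and $\sim$-relations from $i$ to $j$ can be followed by a path in $G$ from $i$ to some $i'\sim j$. If $p(i)=p(j)$, the second kind of adjacency gives $i\sim i'$, so $i\sim j$. Thus $\sim$ satisfies (2) and contains $\approx$. It follows that $\bar\delta$ depends only on the $\approx$-classes. It is invariant under transports because it is invariant under parallel steps.

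*Step 3: comparison of ranks.* Choose one representative of each class in $\Omega=\Omega_p$. With $J$ the centering matrix on $\mathbb R^\Omega$, put
$$Q=-\tfrac12J[\delta_{ab}^2]J,\qquad \bar Q=-\tfrac12J[\bar\delta_{ab}^2]J.$$
Since $|\bar\delta^2-\delta^2|\le4n^3D\varepsilon$, the operator norm satisfies $\|Q-\bar Q\|\le2n^4D\varepsilon$.

We use an eigenvalue multiplicity argument, as in [20]. The matrix $Q$ is a Gram matrix of rank at most $d$. The matrix $\bar Q$ commutes with $\Gamma_W$ and annihilates constants. Each of its eigenspaces for a nonzero eigenvalue therefore has dimension greater than $d$, and so contains a nonzero vector of $\ker Q$. Hence $\|\bar Q\|\le\|Q-\bar Q\|$, and $\|Q\|\le4n^4D\varepsilon$.

Choose $a,b$ with $\bar\delta_{ab}=D$. Then
$$D^2-4n^3D\varepsilon\le\delta_{ab}^2\le2\|Q\|\le8n^4D\varepsilon.$$
Thus $D\le10n^4\varepsilon$, and
$$V(x(s))\le nD^2/2\le150\,n^{10}T\eta/\gamma.$$
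This proves the estimate. The last assertion follows from $(1+v/(2T))^{2T}(1-v)\le e^v(1-v)<1$ for $0<v<1$. ∎

## V. Examples

**A. Alternating averaging on a ring.** Take two clusters $\{a_k\}$ and $\{b_k\}$, $k\in\mathbb Z_m$, with $m\ge2$. At even times, $b_k$ and $a_{k+1}$ average with weights $1/2$. At odd times, $a_k$ and $b_k$ do so. This network satisfies all hypotheses of Theorem 3 of [2], so pure averaging synchronizes.

No merges occur, and the holonomy group is cyclic of order $m$. Hence $\kappa=1$ for even $m$ and $\kappa=2$ for odd $m$. All nonexpansive scalar agents therefore synchronize exactly when $m$ is odd.

In the plane, synchronization can fail for every $m$, even without inputs. Identify $\mathbb R^2$ with $\mathbb C$, let $\omega$ be a primitive $m$th root of unity, and use the reflections $f_a(z)=\bar z$ and $f_b(z)=\omega^{-1}\bar z$. The states $(x_{a_k},x_{b_k})$ then alternate forever between $(\omega^k,\omega^k)$ and $(\omega^{-k},\omega^{-k-1})$.

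If the two graphs are instead chosen by independent fair coin tosses, Corollary 1 gives synchronization in every dimension.

**B. Every transitive group occurs.** Let $\Gamma$ be a transitive permutation group on a finite set $\Omega$, generated by a set $S$ containing the identity. Take clusters $\{a_v\}$ and $\{b_v\}$, $v\in\Omega$. For $g\in S$, let the graph $G_g$ average $a_v$ with $b_{gv}$, and use these graphs periodically. No merges occur, and the holonomy group is $\Gamma$.

For the symmetric group on $m\ge2$ points, three graphs suffice. Its representation on sum-zero vectors is irreducible, so $\kappa=m-1$. Thus no two dimensions have the same synchronization criterion.

For the rotation group of the icosahedron acting on the twelve vertices, the sum-zero representation splits into inequivalent irreducible parts of dimensions $3$, $3$ and $5$. Nonexpansive planar agents always synchronize. In $\mathbb R^3$, Theorem 4 shows that each cluster converges in shape to a point or to a regular icosahedron.

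**C. The norm matters.** Take clusters $\{a_1,a_2\}$ and $\{b_1,b_2\}$ on the fixed cycle $a_1\to b_2\to a_2\to b_1\to a_1$, with self-links and weights $1/2$. The maps $f_a(v,w)=(v,v)$ and $f_b(v,w)=(-w,w)$ are nonexpansive in the maximum norm. Without inputs,
$$x_{a_1}=-x_{a_2}=(1,0),\qquad x_{b_1}=-x_{b_2}=(0,-1)$$
is an equilibrium. So Corollary 1 does not extend to arbitrary norms.

## VI. Conclusions

Under $\mathcal B_1$–$\mathcal B_3$, we have characterized the switching networks that uniformly synchronize their clusters for all Euclidean nonexpansive agents of a given dimension. The union graph alone does not decide this property. It also depends on the representations of a finite group, which records how the individual graphs match the clusters to each other. Below the critical dimension, synchronization tolerates slight expansion, and generic periodic inputs give cluster consensus for bounded autonomous dynamics.

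The necessity statement concerns the whole class of agents: a particular system may synchronize even when $d\ge\kappa$. We have not determined the largest admissible Lipschitz constant, and our explicit bound requires symmetric weights. The continuous-time model of [3] is not treated here.

## Appendix

**Proof of Lemma 1.** (a) Move the first agent from neighbor to neighbor until it enters a source component. By common influence, the second agent can accompany each move by a parallel step. Then move the second agent into a source component in the same way. The first stays in its own component, which is closed.

(b) If a cluster meets two source components, its root would have to lie in both, which is impossible. Conversely, suppose that no cluster meets two. Fix $i\in\mathcal C_p$ and a sequence of moves taking it to a source component $W$. For any $j\in\mathcal C_p$, the construction in (a) leads from $(i,j)$ to a pair with first agent in $W$ and second agent in a source component. That component must be $W$. So there is a path from $W$ to $j$. Since $W$ is strongly connected, each of its agents is a root of $\mathcal C_p$. ∎

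**Proof of Lemma 2.** (a) By (F1) and (F2), the relation $\delta_{ij}=0$ satisfies (2), so it contains $\approx$. Hence each $c_G$ is constant on $\approx_G$-classes. In particular, $c_G(h_{G,p,q}(a))=c_G(a)$, which proves invariance under transports.

Conversely, let $\varphi$ have invariant distances, and fix transports $\sigma_p:\Omega_p\to\Omega$. Given $G$, divide the clusters meeting $W$ into groups connected by links of $G$ in $W$. Choose one cluster $\mathcal C_r$ in each group.

The maps $h_{G,p,q}$ are bijections. Therefore each agent $i\in W$ in the group is $\approx_G$-equivalent to a class $\pi(i)\in\Omega_r$, which is unique by (2). On each $\Omega_p$, the induced map $\pi$ is a transport. Put $c_G(i)=\varphi(\sigma_r\pi(i))$. Linked agents have the same image, so (F1) holds. Since $\sigma_r\pi\sigma_p^{-1}\in\Gamma_W$, a pair in $\mathcal C_p$ has distance
$$|\varphi(\sigma_p[i])-\varphi(\sigma_p[j])|.$$
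This is independent of $G$, so (F2) holds.

(b) If the union has no cluster spanning trees, two source components meet one cluster. Let every $c_G$ equal $0$ on one component and a fixed unit vector on the other. This is a nontrivial frozen configuration on their union.

Now suppose that the union has cluster spanning trees. By (F1), parallel steps preserve $\delta$. By Lemma 1, a nontrivial frozen configuration is therefore nontrivial on some source component. Part (a) gives a nonconstant map $\varphi:\Omega\to\mathbb R^d$ with invariant distances. Its centered Gram matrix is nonzero, has rank at most $d$, and commutes with $\Gamma_W$. The range of this matrix is an invariant space of sum-zero vectors, so $\kappa(W)\le d$.

Conversely, let $Y$ be a nonzero invariant space of sum-zero vectors with $\dim Y\le d$. Let $\varphi(a)$ be the orthogonal projection of the coordinate vector $e_a$ onto $Y$. The distances of $\varphi$ are invariant. The vectors $\varphi(a)$ span $Y$ and sum to zero, so $\varphi$ is nonconstant. Embed $Y$ isometrically in $\mathbb R^d$ and apply (a). ∎

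**Proof of Lemma 3.** Let the matrices have size $m$ and nonzero entries at least $\beta$. We claim that there is $c>0$ such that, for every $s$, some product $Q(t-1)\cdots Q(s)$ has all entries at least $c$.

If every graph occurs in each interval of length $T$, the support of a column grows in each such interval until it is full. So $c=\beta^{mT}$ works.

In the bidirectional case we follow Lorenz [21]. The support of a column never shrinks and eventually becomes full. At a step where it does not grow, no link joins it to its complement, so the smallest positive entry does not decrease. At each of the at most $m-1$ other steps, that entry is multiplied by at least $\beta$. So $c=\beta^{m-1}$ works.

The maximum $M(t)=\max_iw_i(t)$ decreases to a limit $M$. For every $i$ and $s$, the claim gives
$$M\le M(s)-c\,(M(s)-w_i(s)).$$
Hence $M(s)-w_i(s)\to0$. ∎
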